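# Generating new solution paths of Markovian stochastic differential equations: sharp thresholds for copying the training data

Claude

*Autonomous unpublished manuscript*

**Abstract.** A generator is trained on $H$ paths of an unknown $d$-dimensional Markovian stochastic differential equation (SDE), each observed at $N$ times. We ask how much of a realistic synthetic path has to be copied from the data. For uniformly elliptic equations with Lipschitz coefficients, we determine the smallest achievable fraction of time that the output spends next to a single training path. When $H=N^{\theta}$ and $d\ge3$, this fraction is a staircase function of $\theta$. It equals $1/k$ for $\theta$ strictly between $\frac{k-1}{k}\theta_*$ and $\frac{k}{k+1}\theta_*$, and it vanishes for $\theta\ge\theta_*=(d-2)/4$. For time-homogeneous equations with $d\ge5$, the same holds with $\theta_*=(d-4)/4$. The lower bound applies to every generator. It is attained by a polynomial-time splicing algorithm that estimates neither coefficient. For scalar equations, any $H\to\infty$ is enough to make the fraction vanish. Finally, we show that learning the path distribution in Kullback–Leibler (KL) divergence takes polynomially more data than generating a new path from it.

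## 1 Introduction

Synthetic sample paths are used to enlarge a dataset when the observed system is believed to follow an SDE with unknown coefficients. Gao, Zha and Zhou (2025) produce such paths with a sequence of conditional diffusion models, and assess them by the KL divergence between the target and generated path distributions. In their experiments, synthetic paths do not improve parameter estimates, but do improve portfolio policies trained by reinforcement learning. They attribute the gain to the additional scenarios that the learner sees.

This explanation requires the paths to be both realistic and new. Either property is easy to obtain alone: a replayed training path has exactly the target distribution, and a path of an arbitrary SDE is new. We ask how many training paths are needed to have both, and what can be achieved with fewer.

We call a generator *faithful* if the distribution of its output, averaged over the training data, approaches the target in KL divergence as the observation grid is refined. Its *copy share* is the largest fraction of time that the output spends next to any one training path. Let $D=d+2$ if the coefficients may depend on time, and $D=d$ if they are known not to. Set $\theta_*=(D-4)/4$. Our contributions are as follows.

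- First, we construct a faithful generator that splices $k$ training paths at points where they nearly meet. Its copy share is asymptotically at most $1/k$. For $D\ge5$ it works with $H=N^\theta$ paths whenever $\theta>\frac{k-1}{k}\theta_*$. It works for every $k$ with $\log N$ paths when $D=4$, and with any $H\to\infty$ when $D=3$.

- Second, we prove a matching lower bound. If $D\ge5$ and $\theta<\frac{k}{k+1}\theta_*$, then in the worst case every faithful generator traces at most $k$ training paths over almost the whole horizon. In particular, for $\theta<\theta_*/2$ it traces a single one. Together, the two bounds determine the optimal copy share at every exponent other than the jump points.

- Finally, we show that no method can learn the path distribution, in KL divergence or in total variation, when $\theta<\theta_*+\frac12$. A guarantee that proceeds by learning the distribution therefore cannot reach the thresholds above.

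This work is related to several lines of research. For sequential generation, the KL bound of Gao et al. (2025) takes the score matching error as given. Cao et al. (2026) prove finite-sample total variation bounds for sequential diffusion models, and the preprint arXiv:2612.43998 obtains minimax rates for the diffusion coefficient from independent high-frequency paths. Bartl and Eckstein (2025) obtain Wasserstein rates for graphical models by recombining samples. These papers study estimation error, whereas we study how far an accurate output can depart from the data.

Regarding memorization, Bhattacharjee et al. (2023) formalize the detection of data copying. Vardanyan et al. (2024) construct Wasserstein-optimal generators that stay away from the empirical distribution. Kamb and Ganguli (2025) explain the outputs of convolutional diffusion models as mosaics of training patches. The closest formulation to ours is that of the preprint arXiv:2612.11857, which uses the same averaged notion of fidelity and asks what it costs to avoid the cells occupied by training observations. That generating can be easier than learning is also the theme of sample amplification (Axelrod et al., 2020) and of Kleinberg and Mullainathan (2024). To our knowledge, the number of training paths that a realistic SDE path can draw on has not been studied.

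As for technique, joining recorded trajectories at similar states is an old idea. It underlies the matched-block bootstrap (Carlstein et al., 1998), motion graphs (Kovar et al., 2002), and trajectory stitching in control (Fonteneau et al., 2010; Hazan and Wolf, 2026). What we add is a weighting that makes splicing faithful, and a proof that no other method does better. The number four in $D-4$ is the critical dimension for Brownian intersections (Dvoretzky et al., 1950). The staircase reflects the thresholds at which trees appear in a random graph (Erdős and Rényi, 1960).

Section 2 sets up the problem and presents the algorithm. Section 3 states the two bounds and the main theorem. Section 4 treats generators that aim to learn the distribution, and Section 5 concludes. The longer proofs are in the appendices.

## 2 Problem Formulation and Methodology

**Notation.** We write $|\cdot|$ for the Euclidean norm, $v_r$ for the volume of a ball of radius $r$ in $\mathbb R^d$, and $\mathrm{TV}(P,Q)=\sup_A|P(A)-Q(A)|$. Limits are taken as $N\to\infty$. The constant $C$ may change from line to line. It never depends on $N$, $H$, or the particular SDE in the class under consideration.

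### 2.1 Problem Formulation

The target SDE is
$$
dX(t)=\mu(t,X(t))\,dt+\sigma(t,X(t))\,dW(t),\qquad X(0)=0,\quad t\in[0,1],
$$
where $W$ is a $d$-dimensional Brownian motion. Fix $\Lambda>1$.

**Assumption 1.** The coefficients $\mu$ and $\sigma$ are continuous, and $\Lambda$-Lipschitz in $x$. Moreover, $|\mu|\le\Lambda$, and $a=\sigma\sigma^\top$ satisfies $\Lambda^{-1}I_d\le a\le\Lambda I_d$.

We treat two models in parallel. In the *inhomogeneous model*, $\mathcal S$ is the class of all SDEs satisfying Assumption 1, and $D=d+2$. In the *homogeneous model*, $\mathcal S$ is the subclass with time-independent coefficients, and $D=d$. We assume $D\ge3$, which is no restriction in the inhomogeneous model.

Let $\Delta=1/N$, $t_n=n\Delta$ and $X_n=X(t_n)$. Denote by $P$ the distribution of $(X_0,\dots,X_N)$ and by $p_n$ the density of $X_n$. The data are independent paths $X^1,\dots,X^H$ with distribution $P$. Throughout, $H=H_N$ satisfies
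$$
\log H/\log N\to\theta\in[0,\infty).
$$

A *generator* is a measurable map from the data and an independent random seed to a path $Y=(Y_0,\dots,Y_N)$. It may depend on $N$, $H$ and $\mathcal S$, but not on the unknown coefficients. Let $\bar P$ be the unconditional distribution of $Y$. A sequence of generators is *faithful* if
$$
\sup_{\mathcal S}\mathrm{KL}(P\,\|\,\bar P)\to0 .
$$
Thus an examiner who knows the true SDE, but has not seen the training data, cannot tell a generated path from a real one.

To measure copying, define for two paths $y$ and $x$
$$
\mathrm{dist}_n(y,x)=\begin{cases}|y_n-x_n|&\text{in the inhomogeneous model},\\[2pt] \min_{0\le m\le N}|y_n-x_m|&\text{in the homogeneous model}.\end{cases}
$$
In the homogeneous model a recorded piece can be reused at a different time, and the definition counts this as copying. Fix any $\gamma\in(0,1/4)$ and set $\rho=N^{-\gamma}$. The *copy share* of $Y$ is
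$$
S=\max_{1\le i\le H}\ \frac1N\,\#\{1\le n\le N:\ \mathrm{dist}_n(Y,X^i)\le\rho\}.
$$
A replayed path has $S=1$. An independent path of the target SDE has $S\to0$ in probability, by Lemma 5 below. Our goal is to compute the *optimal copy share*
$$
s_*=\inf\Big\{s\ge0:\ \text{some faithful sequence of generators has }\sup_{\mathcal S}\mathbb P(S>s)\to0\Big\}.
$$
None of our results depends on the choice of $\gamma$.

### 2.2 Generation of SDE Paths via Splicing

Fix an integer $k\ge2$ and $\kappa\in(0,1/4)$, and suppose that $H\to\infty$. Set
$$
r=N^{-1/4-\kappa},\qquad L=\lceil N^{1/2-\kappa}\rceil,\qquad \lambda_j=(1-j/L)_+ ,
$$
$$
B=\lfloor H/(k+1)\rfloor,\qquad \varepsilon=1/\log B,\qquad \omega=B^{-1/(2d)} .
$$
The generator moves from one training path to another when they are within distance $r$, and closes the gap linearly over $L$ steps. For $1\le q<k$, the $q$-th move uses the window $\mathcal W_q=\{n: q/k\le t_n\le q/k+\varepsilon\}$. The admissible pairs of exit and entry indices are
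$$
I_q=\begin{cases}\{(u,m)\in\mathcal W_q^2:\ m=u\}&\text{in the inhomogeneous model},\\[2pt] \{(u,m)\in\mathcal W_q^2:\ m\le u\}&\text{in the homogeneous model}.\end{cases}
$$

**Algorithm 1 (generation by splicing).**

1. Split the data into disjoint groups $G_0,\dots,G_k$ of size $B$.

2. From $G_0$, form the density estimates
$$\hat p_m(y)=\frac1{Bv_\omega}\sum_{i\in G_0}\mathbf 1\{|X^i_m-y|\le\omega\}.$$

3. A *chain* consists of indices $i_q\in G_q$ for $1\le q\le k$, and pairs $(u_q,m_q)\in I_q$ for $1\le q<k$. Its gaps are $z_q=X^{i_q}_{u_q}-X^{i_{q+1}}_{m_q}$, and its weight is
$$
w=\prod_{q=1}^{k-1}w_q,\qquad w_q=\frac{\mathbf 1\{|z_q|\le r\}}{v_r\,\max\{\hat p_{m_q}(X^{i_q}_{u_q}),\,\varepsilon\}} .
$$
Draw a chain with probability proportional to its weight. If all weights vanish, return $X^1$.

4. Set $n_1=u_1$, $n_{q+1}=n_q+u_{q+1}-m_q$ for $q\le k-2$, and $n_k=N$. Return the path with $Y_n=X^{i_1}_n$ for $n\le n_1$ and
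$$
Y_{n_q+j}=X^{i_{q+1}}_{m_q+j}+\lambda_jz_q,\qquad 0\le j\le n_{q+1}-n_q,\quad 1\le q<k. \tag{1}
$$

The algorithm is well defined for large $N$. Indeed, $m_q\le u_q\le n_q\le u_q+k\varepsilon N$, so only observed points are used. Each of the $k$ pieces has between $N/(2k)$ and $(1/k+\varepsilon)N$ steps. In particular, each gap is closed before the next move, and $Y_{n_q}=X^{i_q}_{u_q}$. In the inhomogeneous model, $n_q=u_q=m_q$.

Near-meetings are more frequent where paths are dense, and the denominator of $w_q$ removes this selection bias. Since $w$ is a product of factors linking consecutive groups, Step 3 can be carried out by a forward–backward recursion in time polynomial in $H$ and $N$.

## 3 Error Analysis

We analyze Algorithm 1 in Section 3.1 and arbitrary generators in Section 3.2. Section 3.3 combines the two results.

### 3.1 Error Bound for the Splicing Generator

Let
$$
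h=1\ \text{ if } D=3,\qquad h=\log N\ \text{ if } D=4,\qquad h=r^{4-D}\ \text{ if } D\ge5 .
$$
The following result is proved in Appendix A.

**Proposition 1.** *Suppose that $H\to\infty$ and*
$$
(\log H)^{4k}\,h^{k-1}/H^{k}\to0 . \tag{2}
$$
*Then Algorithm 1 satisfies $\sup_{\mathcal S}\mathrm{TV}(P,\bar P)\to0$, and $\sup_{\mathcal S}\mathbb P(S>1/k+\delta)\to0$ for every $\delta>0$.*

To interpret (2), think of $1/h$ as the chance that two paths pass within distance $r$ of each other. Then $H^k/h^{k-1}$ is the expected number of $k$-tuples of paths that can be spliced. When $H\ll h$, a typical training path meets no other, and the algorithm relies on the exceptional ones. Proposition 1 shows that the spliced path nevertheless has the distribution of a typical path.

### 3.2 Lower Bound for Arbitrary Generators

For a probability distribution $\Pi$ on $\mathcal S$, let $\mathbb P_\Pi$ describe the experiment in which the SDE is drawn from $\Pi$, the data are drawn from that SDE, and the generator is run. The next result is proved in Appendix B.

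**Proposition 2.** *There is a distribution $\Pi$ on $\mathcal S$, independent of $N$ and $H$, with the following property. For any sequence of generators, put $e_N=\int\mathrm{TV}(P,\bar P)\,d\Pi$.*

*(a) With $\mathbb P_\Pi$-probability at least $1-e_N-o(1)$, we have $\min_{i\le H}\mathrm{dist}_n(Y,X^i)\le\rho$ for all $n\le N-N^{3/4}$.*

*(b) Suppose that $D\ge5$ and $\theta<\frac{k}{k+1}\theta_*$ for an integer $k\ge1$, and let $\delta\in(0,1/2)$. With $\mathbb P_\Pi$-probability at least $1-e_N-o(1)$, there is a set $K$ of at most $k$ training indices such that*
$$\min_{i\in K}\mathrm{dist}_n(Y,X^i)\le\rho\qquad\text{for all }\delta N\le n\le(1-\delta)N .$$

The scale $N^{-1/4}$ behind both propositions has a simple origin. Crossing a region of width $r$ takes about $Nr^2$ observations, which reveal the local variance to accuracy $(Nr^2)^{-1/2}$. If no training path has entered the region, the Lipschitz condition leaves this variance uncertain by an amount of order $r$. The two quantities balance at $r=N^{-1/4}$. Narrower gaps can be crossed unnoticed, while crossing a wider one exposes the generator.

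### 3.3 The Optimal Copy Share

We can now state the main result. Recall that $\theta_*=(D-4)/4$.

**Theorem 1.** *Under Assumption 1, the following statements hold in both models.*

*(a) Let $D\ge5$. Then*
$$
s_*=\begin{cases}1&\text{if }\ 0\le\theta<\tfrac12\theta_*,\\[3pt] 1/k&\text{if }\ \tfrac{k-1}{k}\theta_*<\theta<\tfrac{k}{k+1}\theta_*,\quad k=2,3,\dots,\\[3pt] 0&\text{if }\ \theta\ge\theta_* .\end{cases}
$$

*(b) If $D=4$, then $s_*=0$ whenever $H\ge\log N$.*

*(c) If $D=3$, then $s_*=0$ if and only if $H\to\infty$.*

*Proof.* We first convert Proposition 1 into a KL guarantee. Let $\beta_N\to0$ be a positive upper bound for $\sup_{\mathcal S}\mathrm{TV}(P,\bar P)$. Modify Algorithm 1 so that it returns $X^1$ with probability $\sqrt{\beta_N}$. The new output distribution $\bar P'$ satisfies $f:=dP/d\bar P'\le\beta_N^{-1/2}$, so
$$
\mathrm{KL}(P\,\|\,\bar P')\le\int f\,(f-1)_+\,d\bar P'\le\beta_N^{-1/2}\,\mathrm{TV}(P,\bar P')\le\sqrt{\beta_N}.
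$$
Hence $s_*\le1/k$ whenever $H\to\infty$ and (2) holds for some $\kappa$. Replaying $X^1$ always gives $s_*\le1$.

For $D\ge5$ we have $h=N^{\theta_*+(D-4)\kappa}$, so (2) holds for small $\kappa$ if $\theta>\frac{k-1}{k}\theta_*$. When $\theta\ge\theta_*$, this covers every $k$. Condition (2) also holds for every $k$ if $D=4$ and $H\ge\log N$, or if $D=3$ and $H\to\infty$. This proves all the upper bounds.

Conversely, a faithful sequence has $e_N\to0$ by Pinsker's inequality. If $D\ge5$ and $\theta<\frac k{k+1}\theta_*$, Proposition 2(b) and the pigeonhole principle give $S\ge(1-2\delta)/k-o(1)$ with $\mathbb P_\Pi$-probability tending to one. Since $\delta$ is arbitrary, $s_*\ge1/k$. If $H\le H_0$ along a subsequence, Proposition 2(a) gives $s_*\ge1/H_0$ in the same way. ∎

For example, take the inhomogeneous model with $d=10$, so that $\theta_*=2$. A faithful generator can draw on one training path when $\theta<1$, on two when $1<\theta<4/3$, and on three when $4/3<\theta<3/2$. The number becomes unbounded at $\theta=2$.

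## 4 Application to Learned Generators

A trained model is usually assessed through the distribution $Q$ of its output *given* the data and the randomness used in training. Theorem 1 of Gao et al. (2025) bounds $\mathrm{KL}(P\|Q)$ for their conditional diffusion generator. Since $\bar P=\mathbb E\,Q$, convexity gives $\mathrm{TV}(P,\bar P)\le\mathbb E\,\mathrm{TV}(P,Q)$, so Proposition 2 also applies under this stronger criterion. In fact, the stronger criterion fails over a wider range. The proof is in Appendix C.

**Theorem 2.** *Suppose that $\theta<\theta_*+\frac12=(D-2)/4$, and let $\Pi$ be as in Proposition 2. For every sequence of generators, $\mathrm{TV}(P,Q)\to1$ and $\mathrm{KL}(P\|Q)\to\infty$ in $\mathbb P_\Pi$-probability.*

Consequently, when $\max\{\theta_*,0\}<\theta<\theta_*+\frac12$, no architecture or training procedure learns the path distribution. Yet splicing produces a path that has asymptotically the right distribution and an arbitrarily small copy share. For scalar time-dependent SDEs, learning requires at least $N^{1/4-o(1)}$ training paths, whereas a new realistic path requires only $H\to\infty$. This gives one precise sense to the observation of Gao et al. (2025) that additional scenarios need not come with a better understanding of the dynamics.

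## 5 Conclusions

We have determined how much of a realistic synthetic SDE path must be copied from the training data. High-frequency observations confine a faithful generator to tubes of radius $N^{-1/4+o(1)}$ around the training paths. It can change paths only where these tubes meet, and splicing makes optimal use of the meetings.

The results are asymptotic. The lower bounds concern the whole Lipschitz class, so they do not apply when a correct parametric model is known. The upper bound concerns one output path, or a fixed number of them after splitting the data. We have not determined $s_*$ at the jump points, or the exact growth of $H$ needed when $D=4$, and we do not claim that the exponent in Theorem 2 is sharp. It would also be of interest to treat smoother or degenerate diffusion coefficients.

## References

Axelrod, B., Garg, S., Sharan, V. and Valiant, G. (2020). Sample amplification: Increasing dataset size even when learning is impossible. *ICML*.

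Bartl, D. and Eckstein, S. (2025). Fast Wasserstein rates for estimating probability distributions of probabilistic graphical models. arXiv:2510.09270.

Bhattacharjee, R., Dasgupta, S. and Chaudhuri, K. (2023). Data-copying in generative models: A formal framework. *ICML*.

Cao, H., Chen, M., Han, Y. and Xu, R. (2026). Diffusion models for adaptive sequential data generation. arXiv:2606.06007.

Carlstein, E., Do, K.-A., Hall, P., Hesterberg, T. and Künsch, H. R. (1998). Matched-block bootstrap for dependent data. *Bernoulli* 4.

Dvoretzky, A., Erdős, P. and Kakutani, S. (1950). Double points of paths of Brownian motion in $n$-space. *Acta Sci. Math. (Szeged)* 12.

Erdős, P. and Rényi, A. (1960). On the evolution of random graphs. *Publ. Math. Inst. Hungar. Acad. Sci.* 5.

Fonteneau, R., Murphy, S., Wehenkel, L. and Ernst, D. (2010). Model-free Monte Carlo-like policy evaluation. *AISTATS*.

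Gao, X., Zha, J. and Zhou, X. Y. (2025). Generating solution paths of Markovian stochastic differential equations using diffusion models. arXiv:2509.08731.

Hazan, I. and Wolf, L. (2026). Exploration through splicing. arXiv:2612.06076.

Kamb, M. and Ganguli, S. (2025). An analytic theory of creativity in convolutional diffusion models. *ICML*.

Kleinberg, J. and Mullainathan, S. (2024). Language generation in the limit. *NeurIPS*.

Kovar, L., Gleicher, M. and Pighin, F. (2002). Motion graphs. *ACM Trans. Graph.* 21.

Menozzi, S., Pesce, A. and Zhang, X. (2021). Density and gradient estimates for non degenerate Brownian SDEs with unbounded measurable drift. *J. Differential Equations* 272. arXiv:2006.07158.

Vardanyan, E., Hunanyan, S., Galstyan, T., Minasyan, A. and Dalalyan, A. (2024). Statistically optimal generative modeling with maximum deviation from the empirical distribution. *ICML*.

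arXiv:2612.11857. Copying up to coincidence: Sharp prices of novelty and privacy in generative sampling.

arXiv:2612.43998. Minimax estimation of the diffusion coefficient of a multidimensional stochastic process via neural networks.

## Appendix A. Proof of Proposition 1

We use two standard estimates, both uniform over $\mathcal S$. By Menozzi et al. (2021, Theorem 1.2(i)) and the boundedness of $\mu$, the transition density satisfies
$$
C^{-1}(t-s)^{-d/2}e^{-C|y-x|^2/(t-s)}\le p(s,x;t,y)\le C(t-s)^{-d/2}e^{-|y-x|^2/(C(t-s))}. \tag{3}
$$
By the Burkholder–Davis–Gundy inequality, for every $p\ge2$,
$$
\mathbb E\sup_{s\le v\le t}|X(v)-X(s)|^p\le C_p(t-s)^{p/2}. \tag{4}
$$

Lemmas 1 and 2 show that closing a gap barely changes the distribution of a path. Lemmas 3 and 4 control the first and second moments of the weights. Lemma 5 rules out accidental overlaps. We use repeatedly that $\varepsilon\to0$ and $\varepsilon^{-1}=\log B\le C\log N$.

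### A.1 Closing a Gap

Write $A_{s,t}(x)=\int_s^ta(v,x)\,dv$.

**Lemma 1.** *The distribution of $X(t)$ given $X(s)=x$ is within total variation distance $C\sqrt{t-s}$ of $\mathcal N(x,A_{s,t}(x))$. Moreover, for $t_m\ge1/k$ and $|z|\le1/k$,*
$$
\|p_m(\cdot+z)-p_m\|_{L^1}\le C|z|^{1/2}. \tag{5}
$$

*Proof.* The argument is the first step of the parametrix method. Let $\phi(\cdot\,;A)$ be the centered Gaussian density with covariance $A$. Since $\|A_{s,t}(y)-A_{s,t}(x)\|\le C(t-s)|y-x|$, differentiating in the covariance gives
$$
\begin{aligned}
&\int\big|\phi(y-x;A_{s,t}(y))-\phi(y-x;A_{s,t}(x))\big|\,dy\\
&\qquad\le C\int|y-x|\,\phi(y-x;C(t-s)I_d)\,dy\le C\sqrt{t-s}.
\end{aligned}\tag{6}
$$
Take $f\in C_c(\mathbb R^d)$ with $|f|\le1$, and for $v<t$ put
$$u(v,x)=\int\phi(y-x;A_{v,t}(y))f(y)\,dy .$$
By (6), $u(v,\cdot)\to f$ uniformly as $v\uparrow t$. If $\mathcal L_v$ is the infinitesimal generator of the SDE, then
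$$
(\partial_v+\mathcal L_v)u(v,x)=\int\Big[\tfrac12\operatorname{tr}\big((a(v,x)-a(v,y))\nabla_x^2\phi\big)+\mu(v,x)\cdot\nabla_x\phi\Big]f(y)\,dy .
$$
This is bounded by $C(t-v)^{-1/2}$, because $a$ is Lipschitz in space and $\mu$ is bounded. Itô's formula gives $|\mathbb E[f(X(t))\mid X(s)=x]-u(s,x)|\le C\sqrt{t-s}$. Together with (6), this proves the first claim.

Apply it on $[t_m-|z|,t_m]$. Then $p_m$ is within $C|z|^{1/2}$ in $L^1$ of a mixture of Gaussian densities with covariances at least $\Lambda^{-1}|z|I_d$. Translation by $z$ changes each of them by at most $C|z|^{1/2}$ in $L^1$, which proves (5). ∎

**Lemma 2.** *Let $(X_{m+j})_{0\le j\le N-m}$ be the sampled SDE started from $x$ at time $t_m$, and let $|z|\le r$. The distribution of $(X_{m+j}+\lambda_jz)_j$ is within total variation distance $\eta:=CN^{-\kappa/2}$ of that of the sampled SDE started from $x+z$ at time $t_m$.*

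*Proof.* Both sequences are Markov chains started from $x+z$, and their kernels agree after $L$ steps. It suffices to compare the first $L$ steps. By Lemma 1, replacing the SDE kernels by Gaussian ones costs at most $CL\sqrt\Delta$ for each chain. After this replacement, the two kernels at step $j$ from a state $y$ are
$$
\mathcal N\big(y-z/L,\ A(y-\lambda_jz)\big)\quad\text{and}\quad\mathcal N\big(y,\ A(y)\big),\qquad A=A_{t_{m+j},t_{m+j+1}} .
$$
Their KL divergence is at most $C\big(r^2/(L^2\Delta)+r^2\big)$. By the chain rule and Pinsker's inequality, the total error is at most
$$
C\Big(L\sqrt\Delta+\frac r{\sqrt{L\Delta}}+r\sqrt L\Big)\le C\big(N^{-\kappa}+N^{-\kappa/2}+N^{-3\kappa/2}\big).\qquad∎
$$

### A.2 Moments of the Weights

Let $\mathbb E_0$ denote expectation conditional on the group $G_0$. For a function $F$ on paths, let $M(F)$ be the average of $wF(Y)$ over all chains, where $Y$ is the path that Step 4 associates with the chain. Put $Z=M(1)$. Given the data, Algorithm 1 samples from $M/Z$ if $Z>0$.

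**Lemma 3.** *Uniformly over $\mathcal S$, we have $\mathbb E\sup_{|F|\le1}\big|\mathbb E_0M(F)-\int F\,dP\big|\to0$.*

*Proof.* It suffices to prove this for a single chain with fixed indices and times, with a bound independent of the chain. Let $p_m^r(y)$ be the average of $p_m$ over the ball of radius $r$ around $y$, and define
$$
R_q(y)=\frac{p^r_{m_q}(y)}{\max\{\hat p_{m_q}(y),\varepsilon\}},\qquad \bar R_q(y)=\frac{p_{m_q}(y)}{\max\{p_{m_q}(y),\varepsilon\}} .
$$
Then $\bar R_q\le1$, and $R_q\le C/\varepsilon$ by (3).

For $0\le q<k$, let $\nu_q$ be the distribution of $(Y_0,\dots,Y_{n_{q+1}})$ given $G_0$, weighted by $w_1\cdots w_q$. Thus $\nu_0$ is the distribution of the sampled SDE up to step $n_1$.

Condition on $G_0$ and on the first $q$ paths of the chain. This fixes $w_1,\dots,w_{q-1}$ and the output up to $y=Y_{n_q}$, and the conditional mean of $w_q$ is $R_q(y)$. Condition further on $X^{i_{q+1}}_{m_q}$, which fixes $w_q$ and $z_q$. If $w_q>0$, the Markov property and Lemma 2 show that the next piece (1) is within $\eta$, in total variation, of the sampled SDE started from $y$ at step $m_q$. We may replace $m_q$ by $n_q$ here, since either they are equal or the SDE is homogeneous.

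Up to an error of norm $2\eta(C/\varepsilon)^q$, the measure $\nu_q$ is therefore obtained by multiplying $\nu_{q-1}$ by $R_q(y_{n_q})$ and continuing with the true dynamics. By induction, for a path $X\sim P$ independent of $G_0$ and all $|F|\le1$,
$$
\Big|\mathbb E_0[wF(Y)]-\mathbb E_0\Big[F(X)\prod_{q<k}R_q(X_{n_q})\Big]\Big|\le C\varepsilon^{-k}\eta\to0 .
$$

It remains to show that $\mathbb E|\prod_qR_q(X_{n_q})-1|\to0$. Pointwise,
$$|R_q-\bar R_q|\le\varepsilon^{-1}\big(|p^r_{m_q}-p_{m_q}|+|\hat p_{m_q}-p_{m_q}|\big).$$
The estimate $\hat p_{m_q}(y)$ has mean $p^\omega_{m_q}(y)$ and variance at most $C/(B\omega^d)$. Since $X_{n_q}$ has a bounded density, (5) yields
$$
\mathbb E|R_q-\bar R_q|(X_{n_q})\le C\varepsilon^{-1}\big(r^{1/2}+\omega^{1/2}+(B\omega^d)^{-1/2}\big)\le C\varepsilon^{-1}\big(r^{1/2}+B^{-1/(4d)}\big).
$$
Hence
$$
\mathbb E\Big|\prod_{q<k}R_q(X_{n_q})-1\Big|\le C\varepsilon^{-k}\big(r^{1/2}+B^{-1/(4d)}\big)+\sum_{q<k}\mathbb P\big(p_{m_q}(X_{n_q})<\varepsilon\big).
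$$
The first term tends to zero. By the lower bound in (3), the event $p_{m_q}(X_{n_q})<\varepsilon$ implies $|X_{n_q}|^2\ge C^{-1}\log(1/(C\varepsilon))$. Its probability tends to zero by (4). ∎

**Lemma 4.** *We have $\mathrm{Var}(Z\mid G_0)\le C\varepsilon^{-4k}\big(B^{-1}+h^{k-1}B^{-k}\big)$.*

*Proof.* Write $Z=B^{-k}\sum U(i_1,\dots,i_k)$, where $U$ is the average of $w$ over the times. Then
$$
0\le U\le\varepsilon^{-(k-1)}\prod_{q<k}V_q,\qquad V_q=\frac1{|I_q|v_r}\sum_{(u,m)\in I_q}\mathbf 1\{|X^{i_q}_u-X^{i_{q+1}}_m|\le r\}.
$$
Take a second tuple $(\tilde i_1,\dots,\tilde i_k)$, with corresponding $\tilde U$ and $\tilde V_q$, and let $J=\{q:i_q=\tilde i_q\}$. Let $\mathcal F_q$ be generated by the paths in $G_1,\dots,G_k$ up to time $q/k+\varepsilon$, with $\mathcal F_0$ trivial. Then $V_q\tilde V_q$ is $\mathcal F_q$-measurable. Given $\mathcal F_{q-1}$, the paths are independent, and by (3) their positions at steps in $\mathcal W_q$ have densities bounded by $C$.

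Suppose first that $q\notin J$. Given $\mathcal F_{q-1}$ and the paths in $G_{q+1}$, the variables $V_q$ and $\tilde V_q$ are independent with means at most $C$. Thus $\mathbb E[V_q\tilde V_q\mid\mathcal F_{q-1}]\le C$. The same holds if $q+1\notin J$.

Now suppose that $q,q+1\in J$, so that $\tilde V_q=V_q$. Take two pairs $(u,m),(u',m')\in I_q$ and let $j=\max\{|u-u'|,|m-m'|\}$. Choose a path whose two indices differ by $j$, and condition on the other path. By (3), the probability given $\mathcal F_{q-1}$ that both pairs are within distance $r$ is at most
$$
Cr^d\min\{1,(Nr^2/j)^{d/2}\},
$$
where the minimum is $1$ for $j=0$.

Let $b=1$ in the inhomogeneous model and $b=2$ in the homogeneous one, so that $d-2b=D-4$. We have $|I_q|\ge(\varepsilon N)^b/C$, and for each $(u,m)$ at most $C(1+j)^{b-1}$ pairs lie at distance $j$. Since $Nr^2\ge1$,
$$
\sum_{j=0}^N(1+j)^{b-1}\min\{1,(Nr^2/j)^{d/2}\}\le C(Nr^2)^b+C(Nr^2)^{d/2}\!\!\sum_{Nr^2<j\le N}\!\! j^{-1-(D-4)/2}\le CN^br^dh .
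$$
The last inequality follows by considering $D=3$, $D=4$ and $D\ge5$ in turn. Consequently, $\mathbb E[V_q^2\mid\mathcal F_{q-1}]\le C\varepsilon^{-2}h$.

For nonempty $J$, at most $|J|-1$ indices $q$ satisfy $q,q+1\in J$. Conditioning successively on $\mathcal F_{k-2},\dots,\mathcal F_0$ gives
$$\mathbb E_0[U\tilde U]\le C\varepsilon^{-4k}h^{|J|-1}.$$
If $J$ is empty, $U$ and $\tilde U$ are independent given $G_0$. The fraction of pairs of tuples with a given $J$ is at most $B^{-|J|}$. The conditional variance is therefore at most $C\varepsilon^{-4k}\sum_{s=1}^kB^{-s}h^{s-1}$. The largest term of this geometric sum is the first or the last. ∎

### A.3 Accidental Overlaps

**Lemma 5.** *Let $O_{i,i'}=\Delta\,\#\{0\le m\le N:\mathrm{dist}_m(X^{i'},X^i)\le2\rho\}$. Then $\max_{i\ne i'}O_{i,i'}\to0$ in probability, uniformly over $\mathcal S$.*

*Proof.* Given $X^i$, the condition at step $m$ reads $X^{i'}_m\in E_m$ for a fixed set $E_m$. In the inhomogeneous model, $E_m$ is a ball of volume $C\rho^d\le C\rho^{1/2}$.

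In the homogeneous model, divide $[0,1]$ into $\lceil\rho^{-2}\rceil$ equal intervals. By (4) with large $p$, with probability tending to one every training path has oscillation at most $\rho^{1-1/(2d)}$ on each interval. If $X^i$ has this property, $E_m$ is covered by $\lceil\rho^{-2}\rceil$ balls of radius $3\rho^{1-1/(2d)}$. Its volume is then at most $C\rho^{d-5/2}\le C\rho^{1/2}$, because $d\ge3$.

Fix a path $X^i$ for which this volume bound holds. By (3), for $l\ge1$,
$$
\mathbb P(X^{i'}_{m+l}\in E_{m+l}\mid X^{i'}_m)\le\min\{1,C\rho^{1/2}(l\Delta)^{-d/2}\}\le C\rho^{1/(2d)}(l\Delta)^{-1/2}.
$$
So from any time and state, the expected remaining contribution to $O_{i,i'}$ is at most $\beta=\Delta+C\rho^{1/(2d)}$. Expand the $p$-th power over ordered times and apply the Markov property, as in Kac's moment formula. This gives $\mathbb E[O_{i,i'}^p\mid X^i]\le p!\,\beta^p$. Since $\beta$ decays polynomially in $N$ and $H$ grows at most polynomially, Markov's inequality with large $p$ and a union bound finish the proof. ∎

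### A.4 Completion of the Proof

Given the data, the probability that the output lies in a set $A$ differs from $M(\mathbf 1_A)$ by at most $|Z-1|$. This also holds when $Z=0$. Therefore
$$
\mathrm{TV}(P,\bar P)\le\mathbb E|Z-1|+\sup_A|\mathbb EM(\mathbf 1_A)-P(A)| .
$$
The second term tends to zero by Lemma 3. The first is at most $\mathbb E\,\mathrm{Var}(Z\mid G_0)^{1/2}+\mathbb E|\mathbb E_0Z-1|$, which tends to zero by Lemmas 3 and 4 and condition (2). In particular, $\mathbb P(Z=0)\to0$.

If $Z>0$, every point in the $q$-th piece of $Y$ is within $r\le\rho$ of the corresponding point of $X^{i_q}$. Fix a training index $i$. At most one piece comes from $X^i$, and it has at most $(1/k+\varepsilon)N$ steps. Any other piece contains at most $N\,O_{i,i_q}$ steps with $\mathrm{dist}_n(Y,X^i)\le\rho$. Hence
$$
S\le1/k+\varepsilon+k\max_{i\ne i'}O_{i,i'},
$$
and Lemma 5 completes the proof of Proposition 1. ∎

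## Appendix B. Proof of Proposition 2

We first construct $\Pi$, together with a test that real paths pass. We then show that a generator cannot pass the test away from the training paths. Finally, we count the places where it can change paths. The symbols $\kappa$ and $r$ are redefined in this appendix.

### B.1 The Random Volatility

The construction uses bump functions, as is customary in nonparametric lower bounds. For $j\ge1$, let $T_j(t,x)=(4^jt,2^jx)$ in the inhomogeneous model and $T_j(t,x)=2^jx$ in the homogeneous one. Choose a smooth function $\psi$ with values in $[0,1]$ that equals one on $\{|\cdot|_\infty\le1/2\}$ and vanishes outside $\{|\cdot|_\infty<1\}$. Let $\xi_{j,c}$ be independent and uniform on $[0,1]$, where $c$ ranges over $\mathbb Z^{d+1}$ or $\mathbb Z^d$, respectively. Define
$$
\alpha(t,x)=1+c_0\sum_{j\ge1}j^{-2}2^{-j}\sum_c\xi_{j,c}\,\psi(T_j(t,x)-c),\qquad \mu=0,\qquad\sigma=\sqrt\alpha\,I_d .
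$$
At each level $j$, a bounded number of bumps overlap at any point. Hence $1\le\alpha\le1+Cc_0$ and
$$
|\alpha(t,x)-\alpha(s,y)|\le Cc_0\big(|x-y|+|t-s|^{1/2}\big). \tag{7}
$$
For a small constant $c_0>0$, the resulting SDE always belongs to $\mathcal S$. Let $\Pi$ be its distribution.

Fix $\kappa\in(0,1/12)$ with $2\kappa<1/4-\gamma$. Choose the level $j=j_N$ so that $r=2^{-j}$ satisfies $\frac12N^{-1/4+\kappa}<r\le N^{-1/4+\kappa}$, and set
$$r'=rN^\kappa\le\rho,\qquad \ell=\lfloor N^{1/2+\kappa}\rfloor .$$
For a path $y$, define the local realized variance and the test set by
$$
\mathrm{RV}_n(y)=\frac1{d\ell\Delta}\sum_{m=n}^{n+\ell-1}|y_{m+1}-y_m|^2,
$$
$$
\mathcal A=\big\{y:\ |\mathrm{RV}_n(y)-\alpha(t_n,y_n)|\le rN^{-\kappa/4}\ \text{ for all }n\le N-\ell\big\}.
$$

**Lemma 6.** *We have $P(\mathcal A)\to1$, uniformly in $\xi$.*

*Proof.* Let $\underline s$ be the last grid time not exceeding $s$. By Itô's formula,
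$$
\mathrm{RV}_n(X)-\alpha(t_n,X_n)=\frac1{\ell\Delta}\int_{t_n}^{t_{n+\ell}}\big(\alpha(s,X(s))-\alpha(t_n,X_n)\big)ds+\frac2{d\ell\Delta}\int_{t_n}^{t_{n+\ell}}(X(s)-X(\underline s))\cdot dX(s).
$$
By (4) and (7), the first term has $L^p$ norm at most $C_p(\ell\Delta)^{1/2}$. By (4) and the Burkholder–Davis–Gundy inequality, the second has $L^p$ norm at most $C_p\ell^{-1/2}$. Both bounds are at most $C_prN^{-\kappa/2}$. Thus $P(\mathcal A^c)\le C_pN^{1-\kappa p/4}$, and we take $p$ large. ∎

### B.2 Confinement to the Training Paths

Regard the data as samples of continuous paths $X^i(\cdot)$. For a lattice point $c$, consider the closed box $K_c=\{(t,x):|T_j(t,x)-c|_\infty\le1\}$. Call $c$ *visited* if $(t,X^i(t))\in K_c$ for some $i\le H$ and $t\in[0,1]$.

Let $c(t,x)$ be the lattice point nearest to $T_j(t,x)$, with a fixed rule for ties. Its bump equals one at $(t,x)$. Define the random set of paths
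$$
\mathcal E=\{y:\ c(t_n,y_n)\text{ is not visited for some }n\le N-\ell\}.
$$

**Lemma 7.** *Every generator satisfies $\mathbb P_\Pi(Y\in\mathcal A\cap\mathcal E)\le C(\log N)^2N^{-\kappa/4}$.*

*Proof.* Realize the training paths as strong solutions, with the Brownian motions, the seed and $\xi$ mutually independent. Let $\Omega_{c,n}$ be the event that $n\le N-\ell$ is the first index for which $c(t_n,Y_n)$ is not visited, and that this lattice point is $c$. These events partition $\{Y\in\mathcal E\}$.

Fix $c$, and repeat the whole experiment with $\xi_{j,c}$ replaced by zero and everything else unchanged. Denote the resulting output and events by $Y^\circ$ and $\Omega^\circ_{c,n}$. They do not depend on $\xi_{j,c}$.

The two volatilities agree outside $K_c$. By pathwise uniqueness, each training path is the same in both experiments until it first meets $K_c$. So if $c$ is not visited in one experiment, the data and the outputs of the two experiments coincide. It follows that, almost surely, $\Omega_{c,n}=\Omega^\circ_{c,n}$ and $Y=Y^\circ$ on this event.

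Now condition on the Brownian motions, the seed, and all coordinates of $\xi$ except $\xi_{j,c}$. On $\Omega^\circ_{c,n}$, the number $\mathrm{RV}_n(Y^\circ)$ is fixed, while $\alpha(t_n,Y_n^\circ)$ is an affine function of $\xi_{j,c}$ with slope $c_0j^{-2}r$. For $Y$ to lie in $\mathcal A$, the uniform variable $\xi_{j,c}$ must therefore fall in a fixed interval of length $2c_0^{-1}j^2N^{-\kappa/4}$. Hence
$$
\mathbb P_\Pi(\Omega_{c,n}\cap\{Y\in\mathcal A\})\le2c_0^{-1}j^2N^{-\kappa/4}\,\mathbb P_\Pi(\Omega_{c,n}).
$$
Sum over $(c,n)$ and use $j\le C\log N$. ∎

Let $\mathcal M$ be the event that $|X^i(t)-X^i(s)|\le r'/2$ for all $i\le H$ and $|t-s|\le4r^2$. By (4) and a union bound, its probability tends to one uniformly in $\xi$.

Suppose that $c(t_n,y_n)$ is visited by $X^i$ at time $s$. Then $|y_n-X^i(s)|\le2\sqrt d\,r$, and in the inhomogeneous model also $|s-t_n|\le2r^2$. Since $\Delta\le r^2$, for large $N$ the following holds on $\mathcal M$:
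$$
y\notin\mathcal E\quad\Longrightarrow\quad\min_{i\le H}\mathrm{dist}_n(y,X^i)\le r'\ \text{ for all }n\le N-\ell. \tag{8}
$$

*Proof of Proposition 2(a).* For fixed $\xi$, the set $\mathcal A$ does not depend on the data, so $\bar P(\mathcal A)\ge P(\mathcal A)-\mathrm{TV}(P,\bar P)$. By Lemmas 6 and 7, $\mathbb P_\Pi(Y\notin\mathcal E)\ge1-e_N-o(1)$. The claim follows from (8), since $r'\le\rho$ and $\ell\le N^{3/4}$. ∎

### B.3 The Graph of Near-Meetings

Assume now that $D\ge5$ and $\theta<\frac k{k+1}\theta_*$. Set $R=N^{-\kappa}$, so that $r'=o(R)$. Choose a set $\Gamma\subset\{1,\dots,N\}$ of at most $Cr^{-2}$ indices such that every index in $\{0,\dots,N\}$ is within $Nr^2$ of $\Gamma$.

Define a graph on $\{1,\dots,H\}$ by joining $i\ne i'$ if there are $u,m\in\Gamma$, with $u=m$ in the inhomogeneous model, such that
$$
|X^i_u-X^{i'}_m|\le4r'\qquad\text{and}\qquad\min\{|X^i_u|,|X^{i'}_m|\}\ge R/2 .
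$$

**Lemma 8.** *If $\kappa$ is small enough, then with probability tending to one, uniformly in $\xi$, every connected component of this graph has at most $k$ vertices.*

*Proof.* Maximizing the upper bound in (3) over time gives $p_m(x)\le C|x|^{-d}$. Given $X^i$, a fixed pair $(u,m)$ therefore produces an edge to $i'$ with probability at most $C(r'/R)^d$. There are at most $Cr^{-2}$ pairs in the inhomogeneous model and $Cr^{-4}$ in the homogeneous one. In both cases, the conditional probability of an edge is at most
$$
\pi=Cr^{D-4}N^{2d\kappa}\le CN^{-\theta_*+3d\kappa}.
$$
The paths are independent given $\xi$. Removing one leaf at a time shows that a given tree on $k+1$ vertices is present with probability at most $\pi^k$. There are at most $CH^{k+1}$ such trees, and every component with more than $k$ vertices contains one. Since $(k+1)\theta<k\theta_*$, we have $H^{k+1}\pi^k\to0$ for small $\kappa$. ∎

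*Proof of Proposition 2(b).* Let
$$
\mathcal A'=\{y:\ |y_n|\ge R\text{ for all }n\ge\delta N,\ \text{ and }\ |y_{n+1}-y_n|\le r\text{ for all }n<N\}.
$$
For fixed $\xi$, the process $X$ is a $d$-dimensional Brownian motion run with the clock $\int_0^t\alpha(s,X(s))\,ds\ge t$. Here $d\ge3$, so the infimum of the norm of that Brownian motion over $[\delta,\infty)$ is almost surely positive. Together with (4), this gives $P(\mathcal A')\to1$ uniformly in $\xi$.

As in part (a), with $\mathbb P_\Pi$-probability at least $1-e_N-o(1)$, we have $Y\in\mathcal A'\setminus\mathcal E$, the event $\mathcal M$ occurs, and the conclusion of Lemma 8 holds. We work on this event.

By (8), for each $n\in[\delta N,(1-\delta)N]$ there are indices $i(n)$ and $m(n)$ with $|Y_n-X^{i(n)}_{m(n)}|\le r'$, where $m(n)=n$ in the inhomogeneous model. For two consecutive steps, replace $m(n)$ and $m(n+1)$ by elements of $\Gamma$ within distance $2Nr^2$, using the same element in the inhomogeneous model. On $\mathcal M$, this moves each training point by at most $r'/2$. The two resulting points are within $3r'+r\le4r'$ of each other, and both have norm at least $R-3r'/2\ge R/2$.

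Thus $i(n)$ and $i(n+1)$ are equal or adjacent. All the indices $i(n)$ lie in one component $K$, which has at most $k$ vertices. Since $r'\le\rho$, the proof is complete. ∎

## Appendix C. Proof of Theorem 2

We keep the notation of Appendices B.1 and B.2. Given $\xi$, the continuous training paths and the randomness used in training, the output $Y$ has distribution $Q$. Lemma 7 therefore gives
$$\mathbb E_\Pi\,Q(\mathcal A\cap\mathcal E)\to0 .$$

Next let $n=\lfloor N/2\rfloor$. On $\mathcal M$, (8) shows that every $y\notin\mathcal E$ has $y_n$ in a union of balls of radius $2r'$ determined by the data. In the inhomogeneous model $H$ balls suffice, and in the homogeneous model $CHr^{-2}$ suffice. Since $p_n\le C$, on $\mathcal M$ we have
$$
P(\mathcal E^c)\le CH\,r^{D-2}N^{d\kappa}.
$$
This tends to zero for small $\kappa$, because $\theta<(D-2)/4$. By Lemma 6, $P(\mathcal A\cap\mathcal E)\to1$ in $\mathbb P_\Pi$-probability.

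Thus the set $\mathcal A\cap\mathcal E$ has $P$-mass tending to one and $Q$-mass tending to zero, which proves $\mathrm{TV}(P,Q)\to1$. The data processing inequality, applied to the indicator of this set, gives $\mathrm{KL}(P\|Q)\to\infty$. ∎
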